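\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}

\title{Universal damping of Barzilai--Borwein steps for\\
unsymmetric positive definite and saddle-point systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai--Borwein (BB) method converges without a line search on every
symmetric positive definite system. The proofs use an orthogonal basis of
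eigenvectors, and their extensions to unsymmetric matrices are very restrictive.
We prove that the short BB step, multiplied by an absolute constant, gives
R-linear convergence for \emph{every} matrix with positive definite symmetric
part. The constant ($1/2000$ suffices) is independent of the dimension, the
condition number, the size of the skew-symmetric part and the departure from
normality. Up to a constant factor, no larger two-point step has this property.
The result extends to all bounded delays $d$, and the critical damping factor lies
between $cd^{-6}$ and $2/(d+1)$. The proof rests on a new Lyapunov function built
from resolvents. As an application, we obtain a convergent augmented Lagrangian BB
algorithm for unsymmetric saddle-point systems with no spectral assumption, and we
show that its worst-case inner iteration count has exact order $\omega^{-1/2}$ as
the regularization parameter $\omega$ tends to zero.
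\end{abstract}

\section{Introduction}
Our starting point is the saddle-point system
\begin{equation}\label{saddle}
 \cA z=\ell,\qquad \cA=\pmat{G&B\\-B^T&0},\qquad
 G\in\R^{n\times n},\quad B\in\R^{n\times m},
\end{equation}
in which $G$ need not be symmetric, as happens in linearized incompressible flow.
Huang, Dai, Orban and Saunders \cite{HDOS} solve \eqref{saddle} by an inexact
augmented Lagrangian algorithm called SPALBB. Each outer step is an approximate
solve with
\begin{equation}\label{M}
 M=\cA+N,\qquad N=\pmat{0&0\\0&\omega Q},
\end{equation}
where $\omega>0$ and $Q$ is symmetric positive definite (SPD). Following
\cite{HDOS}, we call a real matrix $A$ unsymmetric positive definite (UPD) if
$x^TAx>0$ for all $x\ne0$; SPD matrices are included. If $G$ is UPD, then $M$ is
UPD.

A gradient method for a UPD system $Az=\ell$ has the form
\begin{equation}\label{iter}
 z_{k+1}=z_k-\alpha_kr_k,\qquad r_k=Az_k-\ell,\qquad
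 \text{so that}\quad r_{k+1}=(I-\alpha_kA)r_k .
\end{equation}
The step that minimizes $\|r-\alpha Ar\|$ is
\begin{equation}\label{beta}
 \beta(r)=\frac{r^TAr}{\|Ar\|^2}.
\end{equation}
The minimal residual method takes $\alpha_k=\beta(r_k)$. The short step of
Barzilai and Borwein \cite{BB}, known as BB2, is the delayed value
$\alpha_k=\beta(r_{k-1})$, and this is the inner solver of SPALBB. The same rule
is the Irons--Tuck form of Aitken relaxation \cite{IT}, which is widely applied to
unsymmetric problems in fluid--structure interaction \cite{KW}. Longer delays
appear in gradient methods with retards \cite{FMMR} and in cyclic methods
\cite{DHSZ}; see the survey \cite{ZM}.

For SPD matrices the theory is well developed. Raydan \cite{Ray} proved
convergence, Dai and Liao \cite{DL} proved that it is R-linear, and Friedlander,
Mart\'inez, Molina and Raydan \cite{FMMR} allowed any bounded delay. Azmi and
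Kunisch \cite{AK} treated Hilbert spaces. Recently Yang and Yuan found the sharp
asymptotic rate \cite{YY1} and Lyapunov functions made of spectral components
\cite{YY2}. All these arguments use the spectral theorem.

Much less has been published on unsymmetric matrices. Dai, Liao and Li \cite{DLL}
analyzed the long step BB1 in two variables. La Cruz, Mart\'inez and Raydan
\cite{LMR} and La Cruz and Raydan \cite{LR} add a nonmonotone line search. The
closest work is \cite{HDOS}. It gives an example, due to Burdakov, on which BB1
diverges, and it proves convergence of BB2 under an eigenvalue condition that for
SPD matrices means a condition number below $2$. Its authors observe that their
own experiments do not appear to satisfy this condition, and they point to the need
for a better theory. Multiplying the steps by $\tau<1$ only changes the bound $2$
in their argument to $2/\tau$, so the damping would have to depend on the matrix.

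We show that one damping factor works for all UPD matrices. If
\begin{equation}\label{dbb}
 \alpha_k=\tau\beta(r_{k-1})\quad(k\ge1),\qquad 0<\tau\le 1/2000,
\end{equation}
then \eqref{iter} converges R-linearly from every starting point
(Theorem~\ref{main}). Up to a constant multiple of $\tau$, the exponent in our
bound is that of the classical field-of-values bound for the minimal residual
method. An analogous statement holds for every bounded delay. This gives a
counterpart of the theorems of \cite{Ray,DL,FMMR} for the whole UPD class. In
contrast to the SPD case, some damping is necessary for the class of delayed
methods, and the factor must tend to zero as the delay grows
(Theorem~\ref{lower}).

Damping does not make the method monotone. For $A=\mathrm{diag}(1,\kappa)$,
$r_0=(1,1/\kappa)$ and $\alpha_0=\alpha_1=\tau\beta(r_0)$, we have
$\|r_2\|/\|r_0\|\sim\tau^2\kappa/4$ as $\kappa\to\infty$, however small $\tau$ is.
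We therefore replace the residual norm by a function $V$ that allows the residual
to be smoothed by resolvents of $A$, at a price. It decreases whenever the step is
small compared with the minimal residual step of the \emph{smoothed} residual.
Smoothing erases the effect of recent steps of comparable or smaller size, and
this neutralizes the delay.

Section~\ref{sec:V} constructs $V$. Section~\ref{sec:bb} proves the convergence
theorem and the necessity of damping. Section~\ref{sec:al} returns to
\eqref{saddle}, and Section~\ref{sec:con} concludes.

\subsection*{Notation}
Throughout, $A$ is UPD, $\|\cdot\|$ is the Euclidean norm, and
$\kappa=\|A\|\|A^{-1}\|$. For a vector $x$, $|x|=(x^TAx)^{1/2}$ is the norm induced
by the symmetric part of $A$. We set
\[
 \mu=\lambda_{\min}\big(\tfrac12(A+A^T)\big),\qquad
 \nu=\lambda_{\min}\big(\tfrac12(A^{-1}+A^{-T})\big),\qquad
 R_s=(I+sA)^{-1}\quad(s\ge0).
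\]
Thus $0<\nu\le\beta(r)\le\|A^{-1}\|\le1/\mu$ for $r\neq0$. All functions of $A$
commute. An iteration stops if its residual vanishes, and sums run over the steps
actually taken.

\section{A Lyapunov function for gradient steps}\label{sec:V}

\subsection{Resolvent estimates}
We repeatedly use the identity
\begin{equation}\label{energy}
 \|(I-tA)w\|^2=\|w\|^2-2t|w|^2+t^2\|Aw\|^2,\qquad t\in\R .
\end{equation}

\begin{definition}
A \emph{filter} is a finite product $F=\prod_i(I-t_iA)R_{s_i}$ with $s_i>0$ and
$-s_i\le t_i\le s_i$. Its \emph{length} is $\sum_i(s_i+t_i)$.
\end{definition}

\begin{lemma}\label{res}
Let $s>0$.
\begin{enumerate}
\item[(a)] For $t\ge0$, $\|(I\pm tA)R_s\|\le\max\{1,t/s\}$. Moreover,
$\|AR_s\|\le1/s$ and $|R_sx|\le\|x\|/(2\sqrt s)$.
\item[(b)] For $t\ge s$ and integers $i\ge0$,
$\|R_t^ix\|\le\|R_s^ix\|\le(t/s)^i\|R_t^ix\|$.
\item[(c)] A filter $F$ of length $T$ satisfies $\|F\|\le1$ and
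$|x-Fx|\le\sqrt{T/2}\,\|Ax\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $w=R_sx$ we have $\|x\|^2=\|w\|^2+2s|w|^2+s^2\|Aw\|^2$. This gives the bound
on $AR_s$, and a termwise comparison with \eqref{energy} gives the first bound in
(a). Subtracting \eqref{energy} with $t=s$ gives $\|x\|^2\ge4s|w|^2$. Part (b)
follows from (a), because $R_t=(I+sA)R_t\cdot R_s$ and $R_s=(I+tA)R_s\cdot R_t$.

For (c), let $F_i=(I-t_iA)R_{s_i}$ and $T_i=s_i+t_i\ge0$. Then $\|F_i\|\le1$ and
$I-F_i=T_iAR_{s_i}$. Put $x_0=Ax$ and $x_i=F_ix_{i-1}$. Telescoping and
\eqref{energy} give, respectively,
\[
 x-Fx=\sum_iT_iR_{s_i}x_{i-1},\qquad
 \|x_{i-1}\|^2-\|x_i\|^2\ge2T_i|R_{s_i}x_{i-1}|^2 .
\]
By the Cauchy--Schwarz inequality,
$|x-Fx|^2\le T\sum_iT_i|R_{s_i}x_{i-1}|^2\le\frac T2\|Ax\|^2$.
\end{proof}

The next inequality is of Landau--Kolmogorov type (compare \cite{Kato}). We include
a proof because we need the constant.

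\begin{lemma}\label{interp}
For $s>0$ and integers $i,l\ge1$,
\[
 \|R_s^ix\|\le\binom{i+l}{i}\,\|x\|^{l/(i+l)}\,\|R_s^{i+l}x\|^{i/(i+l)} .
\]
\end{lemma}

\begin{proof}
For $\mathrm{Re}\,\zeta>0$, Euler's integral reads
\[
 (1+\zeta)^{-i}=\frac{(i+l-1)!}{(i-1)!\,(l-1)!}
 \int_0^1u^{i-1}(1-u)^{l-1}(1+u\zeta)^{-i-l}\,du ,
\]
and we may substitute $sA$ for $\zeta$. Let $\|x\|=1$ and
$u_0=\|R_s^{i+l}x\|^{1/(i+l)}$. Lemma~\ref{res} gives
$\|R_{us}^{i+l}x\|\le\min\{1,(u_0/u)^{i+l}\}$. The claim follows from
$\int_0^\infty u^{i-1}\min\{1,(u_0/u)^{i+l}\}\,du=(1/i+1/l)u_0^i$.
\end{proof}

\subsection{The effect of one step}
Fix integers $1\le j<q$, set $h=q-j+1$, and fix $a$ with
\begin{equation}\label{par}
 1/h<a<1/(j+1).
\end{equation}
Define
\begin{equation}\label{V}
 K(\eta,r)=\min_{s\ge0}\big(\|R_s^qr\|^2+\eta s^2\big),\qquad
 V(r)=\int_0^\infty K(\eta,r)\,\eta^{a-2}\,d\eta .
\end{equation}
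The form of \eqref{V} is borrowed from the $K$-method of real interpolation
\cite{BL}. Changes of variables show that $V(tr)=t^{2a}V(r)$ for $t>0$, and that
replacing $A$ by $\sigma A$ multiplies $V$ by $\sigma^{2a-2}$.

\begin{lemma}\label{equiv}
If $\|A^{-1}\|=1$, then $(3q\kappa)^{-2}\|r\|^{2a}\le V(r)\le C\|r\|^{2a}$, where
$C$ depends only on $q$ and $a$.
\end{lemma}

\begin{proof}
Let $\|r\|=1$. Since $\|R_s\|\le\|AR_s\|\le1/s$, the choices $s=0$ and
$s=\eta^{-1/(2q+2)}$ give $K(\eta,r)\le\min\{1,2\eta^{q/(q+1)}\}$. The upper bound
follows because $1/(q+1)<a<1$. If $s\le1/(q\kappa)$, then
$\|R_s^qr\|\ge(1+s\kappa)^{-q}\ge1/3$. Hence $K(\eta,r)\ge1/9$ for
$\eta\ge(q\kappa)^2$, and integration over this range gives the lower bound.
\end{proof}

For $r\ne0$ and a smoothing scale $\sigma>0$, we introduce
\begin{equation}\label{GWb}
 \Gamma=\|R_\sigma^jAr\|,\qquad W=\sigma^2\Gamma^{2a},\qquad
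 b=\beta(R_\sigma^jr)/\sigma,\qquad\text{so that}\quad
 |R_\sigma^jr|=\sqrt{\sigma b}\,\Gamma .
\end{equation}
We also need the constants $\theta=1/(j+1)-a$, $\eta_*=qh^{-2h/(h-1)}$,
$J=\int_{29q/4}^{100q}\eta^{a-2}d\eta$, and
\begin{equation}\label{const}
 C_0=\eta_*^{a-1}\Big(\frac1{a-1/h}+\frac1{1-a}\Big)+\frac{(100q)^a}{a}
 +\frac{2(100q)^{-\theta}}{\theta}+8J,\qquad
 c_0=\frac{2J}{(1+\sqrt{q/8})^2}.
\end{equation}
They do not depend on $A$.

\begin{lemma}\label{step}
If $r\ne0$ and $0<\alpha\le\sigma$, then
\[
 V(r-\alpha Ar)\le V(r)+W\Big(C_0-c_0\,\frac\alpha\sigma\,b\Big).
\]
\end{lemma}

\begin{proof}
By the two scaling properties of $V$, we may assume $\sigma=1$ and $\Gamma=1$. Then
$\alpha\le1$ and $|R_1^jr|=\sqrt b$.

Fix $\eta>0$ and let $s$ attain the minimum in $K(\eta,r)$. Since
\[
 \frac{d}{dt}\|R_t^qr\|^2=-2q\big(|R_t^{q+1}r|^2+t\|R_t^{q+1}Ar\|^2\big)<0
 \qquad(t\ge0),
\]
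we have $s>0$, and $v=R_s^{q+1}r$ satisfies
\begin{equation}\label{stat}
 |v|^2+s\|Av\|^2=\eta s/q .
\end{equation}
Given $t_0>0$, use $t=\max\{s,t_0\}$ as a trial value for $K(\eta,r-\alpha Ar)$. By
\eqref{energy} and $\|R_t^qr\|\le\|R_s^qr\|$,
\begin{equation}\label{trial}
 K(\eta,r-\alpha Ar)-K(\eta,r)\le\eta t_0^2+\|R_t^qAr\|^2-2\alpha u^2,
 \qquad u:=|R_t^qr| .
\end{equation}

For $\eta>100q$, take $t_0=\eta^{-1/(2j+2)}<1$. Lemma~\ref{res} gives
$\|R_t^qAr\|\le\|R_{t_0}^jAr\|\le t_0^{-j}$, so the right side of \eqref{trial} is
at most $2\eta^{j/(j+1)}$. Integration against $\eta^{a-2}d\eta$ yields the third
term of $C_0$.

For $\eta\le100q$, take $t_0=1$. The term $\eta t_0^2$ yields the second term of
$C_0$. The vector $x=R_t^jAr$ satisfies $\|x\|\le1$ and, by \eqref{stat},
$\|R_t^hx\|^2\le\|Av\|^2\le\eta/q$. Lemma~\ref{interp} with $(i,l)=(h-1,1)$ shows
that
\[
 \|R_t^qAr\|^2=\|R_t^{h-1}x\|^2\le\min\{1,h^2(\eta/q)^{1-1/h}\}
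 =\min\{1,(\eta/\eta_*)^{1-1/h}\}.
\]
The weighted integral of this bound over $(0,\infty)$ is the first term of $C_0$.

It remains to bound $u$ from below for $29q/4\le\eta\le100q$. Suppose first that
$s\ge1$, so that $t=s$. Then $\|Av\|\le\|R_s^qAr\|\le1$. Since
$v=R_s^qr-sR_s(R_s^qAr)$, Lemma~\ref{res}(a) gives $|v|\le u+\sqrt s/2$. Now
\eqref{stat} implies $25s/4\le(u+\sqrt s/2)^2$, that is, $2\sqrt t\le u$. If
$s<1$, then $t=1$. In both cases $2\sqrt t\le\max\{u,2\}$.

Next, $R_t^q=FR_1^j$, where $F=((I+A)R_t)^jR_t^{q-j}$ is a filter of length at most
$qt$. By Lemma~\ref{res}(c),
\[
 \sqrt b=|R_1^jr|\le u+\sqrt{qt/2}\le\big(1+\sqrt{q/8}\big)\max\{u,2\}.
\]
Thus $u^2\ge b/(1+\sqrt{q/8})^2-4$ on this range of $\eta$. The last term of
\eqref{trial} therefore contributes at most $8J-c_0\alpha b$.
\end{proof}

\section{Damped Barzilai--Borwein method}\label{sec:bb}

\begin{definition}
Let $\tau>0$ and let $d\ge1$ be an integer. Positive steps $\alpha_k$ in
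\eqref{iter} are \emph{$(\tau,d)$-admissible} if
\[
 \alpha_k\le\tau\max_{k-d\le i\le k}\beta(r_i)\qquad\text{for all }k\ge d .
\]
\end{definition}

The damped BB2 steps \eqref{dbb} are $(\tau,1)$-admissible. The cyclic method that
uses each value $\tau\beta(r_i)$ for $d+1$ consecutive steps is
$(\tau,d)$-admissible.

Given scales $\sigma_k\ge\alpha_k$, we write $\Gamma_k,W_k,b_k$ for the quantities
\eqref{GWb} at $(r_k,\sigma_k)$. For a fixed final index $\bar k\ge1$, we put
\[
 S=\sum_{k<\bar k}W_k,\qquad D=\sum_{k<\bar k}b_kW_k .
\]
In view of Lemma~\ref{step}, we must show that $D$ is large compared with $S$. We
shall see that $b_k$ is large unless step $k$ closely follows a longer step. In
that case $W_k$ can be charged to earlier steps.

\subsection{Convergence analysis when the delay is one}
Here we take
\begin{equation}\label{par1}
 j=1,\qquad q=4,\qquad a=2/5,\qquad\sigma_k=\alpha_k .
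\end{equation}
Then $h=4$, $\eta_*=4^{-5/3}$ and $0.175<J<0.176$. The four terms of $C_0$ are
below $33.4$, $27.5$, $11$ and $1.5$. Hence $C_0<74$ and $c_0>0.12$.

\begin{lemma}\label{one}
With the choice \eqref{par1}, every $(42^{-2},1)$-admissible sequence satisfies
\[
 V(r_{\bar k})+0.4\,S\le V(r_0)+116\,W_0 .
\]
\end{lemma}

\begin{proof}
Set $\chi_k=(\sqrt{b_k}+1)^2/41^2$. Let $k\ge1$ and $\sigma=\alpha_k$. By
admissibility, there is $i\in\{k-1,k\}$ with
\[
 |r_i|\ge42\sqrt\sigma\,\|Ar_i\| .
\]
Call $k$ \emph{good} if $i=k$ or $\alpha_{k-1}\le\alpha_k$. In that case
$R_\sigma r_k=Fr_i$ for a filter $F$ of length at most $2\sigma$.
Lemma~\ref{res}(c) gives $\Gamma_k\le\|Ar_i\|$ and
$|R_\sigma r_k|\ge41\sqrt\sigma\|Ar_i\|$. Hence $b_k\ge41^2$ and $\chi_k\ge1$.

Otherwise $i=k-1$ and $\rho=\alpha_i/\alpha_k>1$. We apply Lemma~\ref{res}(c) to
the filters $R_\sigma$ and $(I+\sigma A)R_{\alpha_i}$, and then
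Lemma~\ref{res}(b), to get
\[
 41\sqrt\sigma\,\|Ar_i\|\le|R_\sigma r_i|
 \le|R_{\alpha_i}r_i|+\sqrt{\alpha_i/2}\,\|R_\sigma Ar_i\|
 \le\rho\sqrt{\alpha_i}\,(\sqrt{b_i}+1)\,\Gamma_i .
\]
By Lemma~\ref{res}(a),
$\Gamma_k\le\rho\|Ar_i\|\le\rho^{5/2}\chi_i^{1/2}\Gamma_i$. Since
$W_k=\alpha_k^2\Gamma_k^{4/5}$, the powers of $\rho$ cancel, and
\begin{equation}\label{charge1}
 W_k\le\chi_{k-1}^{2/5}W_{k-1}.
\end{equation}

Let $X=\sum_{k<\bar k}\chi_kW_k$. Let $S'$ be the part of $S$ coming from indices
that are not good, including $k=0$. Then $S-S'\le X$. We have $\chi^{2/5}\le\chi$
for $\chi\ge1$, and $\chi^{2/5}\le\chi+1/3$ for all $\chi\ge0$. So \eqref{charge1}
gives $S'\le W_0+X+S'/3$, and therefore $S\le1.5\,W_0+2.5\,X$. From
$(\sqrt b+1)^2\le1.05\,b+21$ we get $1681X\le1.05D+21S$. Together these
inequalities yield $D\ge620S-961W_0$. Finally, Lemma~\ref{step} gives
$V(r_{\bar k})\le V(r_0)+74S-0.12D$, and the claim follows.
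\end{proof}

\subsection{Convergence analysis when the delay is any fixed integer}
For general $d$ we take
\begin{equation}\label{pard}
 j=2d,\qquad q=18d,\qquad a=\frac1{8d},\qquad\sigma_k=L\alpha_k,\qquad L=16d .
\end{equation}
Then $h=16d+1$ and \eqref{par} holds. Each of $\eta_*$, $a-1/h$, $\theta$ and $J$
has exact order $1/d$. So $C_0=O(d^2)$ and $1/c_0=O(d^2)$. Define
\[
 \Lambda=\max\{2d,\ 2L(C_0+1)/c_0\}=O(d^5),\qquad \bar\tau_d=\frac1{4L\Lambda}.
\]

\begin{lemma}\label{many}
With the choice \eqref{pard}, every $(\bar\tau_d,d)$-admissible sequence satisfies
\[
 V(r_{\bar k})+S\le V(r_0)+2(C_0+1)S_0,\qquad S_0:=\sum_{k<d}W_k .
\]
\end{lemma}

\begin{proof}
Let $k\ge d$ and $\sigma=\sigma_k$. By admissibility, there is $i\in[k-d,k]$ with
$|r_i|\ge2\sqrt{\Lambda\sigma}\,\|Ar_i\|$. Let $p$ be the first index in $[i,k)$
with $\alpha_p>\sigma$, and put $p=k$ if there is none. Then
$R_\sigma^{2d}r_p=Fr_i$ for a filter $F$ of length at most $3d\sigma$. Since
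$\Lambda\ge2d$, Lemma~\ref{res}(c) gives
\begin{equation}\label{persist}
 |R_\sigma^{2d}r_p|\ge\sqrt{\Lambda\sigma}\,\|Ar_i\| .
\end{equation}
If $p=k$, then also $\Gamma_k\le\|Ar_i\|$. Thus $b_k\ge\Lambda$, that is,
\begin{equation}\label{good}
 W_k\le b_kW_k/\Lambda .
\end{equation}

Suppose $p<k$. Let $\alpha_l$ be the largest step with index in $[i,k)$, and set
$\rho=\alpha_l/\alpha_k>L\ge16$. Then $L\sigma<\sigma_p\le\sigma_l=\rho\sigma$. The
filter $((I+\sigma A)R_{\sigma_p})^{2d}$ has length at most $2d\sigma_p$ and maps
$R_\sigma^{2d}r_p$ to $R_{\sigma_p}^{2d}r_p$. By Lemma~\ref{res}(b,c),
\[
 |R_\sigma^{2d}r_p|\le\sqrt{\sigma_pb_p}\,\Gamma_p
 +\sqrt{d\sigma_p}\,\rho^{2d}\,\Gamma_p .
\]
With \eqref{persist}, this gives
\[
 \|Ar_i\|\le\rho^{1/2}\Big(\sqrt{b_p/\Lambda}+\rho^{2d}\Big)\Gamma_p
 \le\rho^{3d}(1+b_p/\Lambda)^{1/2}\,\Gamma_p .
\]
Each of the at most $d$ steps $\alpha$ with index in $[i,k)$ satisfies
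$\|(I-\alpha A)R_\sigma\|\le\rho$. Consequently,
\[
 \|R_\sigma^dAr_k\|\le\rho^d\|Ar_i\|,\qquad
 \|R_\sigma^{3d}Ar_k\|\le\rho^d\|R_\sigma^{2d}Ar_l\|\le\rho^{3d}\,\Gamma_l .
\]
Lemma~\ref{interp}, with both exponents equal to $d$ and $x=R_\sigma^dAr_k$, now
shows that
\[
 \Gamma_k^2\le16^d\,\|R_\sigma^dAr_k\|\,\|R_\sigma^{3d}Ar_k\|
 \le\rho^{8d}(1+b_p/\Lambda)^{1/2}\,\Gamma_p\Gamma_l .
\]
Raise this to the power $a=1/(8d)$, multiply by $\sigma^2$, and use
$\sigma^2\rho\le\sigma_p\sigma_l/L$. The result is
\begin{equation}\label{bad}
 W_k\le\frac1L\sqrt{W_lW_p(1+b_p/\Lambda)}
 \le\frac{W_l+W_p+b_pW_p/\Lambda}{32d}.
\end{equation}

A given index serves as $l$ for at most $d$ values of $k$, and likewise as $p$.
Summing \eqref{good} and \eqref{bad} gives
$S\le S_0+D/\Lambda+(2S+D/\Lambda)/32$, whence $S\le2S_0+2D/\Lambda$. By the choice
of $\Lambda$, we have $c_0D/L\ge(C_0+1)(S-2S_0)$. Lemma~\ref{step} gives
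$V(r_{\bar k})\le V(r_0)+C_0S-c_0D/L$, which completes the proof.
\end{proof}

We can now prove the main result. Set $\tau_1=1/2000$, and $\tau_d=\bar\tau_d/2$
for $d\ge2$. Thus $\tau_d\ge cd^{-6}$ for an absolute constant $c>0$.

\begin{theorem}\label{main}
For each $d\ge1$ there is a constant $C_d$, depending only on $d$, with the
following property. Let $A$ be any UPD matrix. Suppose the steps in \eqref{iter}
are $(\tau_d,d)$-admissible and $\alpha_k\le\|A^{-1}\|$ for $k<d$. Then
\begin{equation}\label{rate}
 \|r_k\|\le C_d\,\kappa^{12d}\exp\Big(-\frac\mu{10}\sum_{i<k}\alpha_i\Big)\|r_0\|
 \qquad(k\ge0).
\end{equation}
For $d=1$ we also have
\begin{equation}\label{squares}
 \sum_k\alpha_k^2\,\|r_k\|^{4/5}\le C_1\kappa^2\|A^{-1}\|^2\,\|r_0\|^{4/5}.
\end{equation}
In particular, for any $z_0$ and any $\alpha_0>0$, the damped BB2 method
\eqref{dbb} converges R-linearly, with factor at most $\exp(-\tau\mu\nu/10)$.
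\end{theorem}

\begin{proof}
We first prove boundedness under weaker hypotheses. Assume the admissibility
required by Lemma~\ref{one} if $d=1$, or by Lemma~\ref{many} if $d\ge2$, and assume
$\alpha_k\le2\|A^{-1}\|$ for $k<d$. Rescale so that $\|A^{-1}\|=1$. Then
$\alpha_k\le2$ for all $k$. Below, $C$ denotes constants that depend only on $d$.

For $k<d$ we have $\Gamma_k\le\|Ar_k\|\le(3\kappa)^d\|r_0\|$. Since $2ad\le1$, it
follows that $W_k\le C\kappa\|r_0\|^{2a}$. Lemmas~\ref{equiv}, \ref{one} and
\ref{many} give
\[
 (3q\kappa)^{-2}\|r_{\bar k}\|^{2a}+0.4\,S\le C\kappa\,\|r_0\|^{2a}
 \qquad\text{for every }\bar k .
\]
As $3/(2a)\le12d$, we obtain
\begin{equation}\label{bounded}
 \|r_k\|\le C\kappa^{12d}\|r_0\| .
\end{equation}
For $d=1$ we have $\Gamma_k\ge\|r_k\|/(1+2\kappa)$, so the bound on $S$ proves
\eqref{squares}.

The decay comes from a shift. Let $\mu'=\mu/10$ and $A'=A-\mu'I$. For all $x$,
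\[
 x^TA'x\ge0.9\,x^TAx,\qquad 0.9\,\|Ax\|\le\|A'x\|\le\|Ax\| .
\]
Hence $A'$ is UPD, and its data satisfy $\beta'\ge0.9\beta$,
$\kappa'\le\kappa/0.9$ and $\|A'^{-1}\|\ge\|A^{-1}\|$. Write
\[
 I-\alpha_kA=(1-\alpha_k\mu')(I-\alpha_k'A'),\qquad
 \alpha_k'=\alpha_k/(1-\alpha_k\mu').
\]
Here $\alpha_k\mu'\le1/10$ for $k<d$, and $\alpha_k\mu'\le\tau_d/10$ for $k\ge d$.
The vectors $r_k'=r_k/\prod_{i<k}(1-\alpha_i\mu')$ are the residuals for $A'$ with
steps $\alpha'_k$. These steps satisfy $\alpha_k'\le2\|A'^{-1}\|$ for $k<d$, and
they are $(\tau',d)$-admissible with $\tau'=\tau_d/(0.9(1-\tau_d/10))$. We have
$\tau'<42^{-2}$ if $d=1$, and $\tau'<\bar\tau_d$ if $d\ge2$. Thus \eqref{bounded}
applies to $r_k'$ and yields \eqref{rate}.

For the last assertion, start the count at $r_1$ and note that
$\tau\nu\le\alpha_k\le\|A^{-1}\|$ for $k\ge1$.
\end{proof}

\begin{remark}
The field-of-values bound for the minimal residual method has the factor
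$(1-\mu\nu)^{1/2}$ per step \cite{Starke,LT}. For fixed $\tau$ and small $\mu\nu$,
our exponent has the same order. The example in the introduction shows that the
prefactor in \eqref{rate} must grow at least linearly with $\kappa$.
\end{remark}

\begin{remark}
Damping can be kept as a safeguard. Prescribe $\varepsilon_k\to0$. Take the full
BB2 step when $\|r_k\|\le\varepsilon_k$, and the step \eqref{dbb} otherwise. A full
step is at most $\|A^{-1}\|$, so Theorem~\ref{main} can be restarted at each index
$k$ where one is taken. Until the next such index, the residual norms stay below
$C_1\kappa^{12}\varepsilon_k$. If there is a last such index, the convergence after
it is R-linear. In either case $r_k\to0$, and no step is ever rejected.
\end{remark}

Our first corollary explains why the short step is the one to damp. Let
$s=z_k-z_{k-1}$ and $w=r_k-r_{k-1}$. A \emph{two-point rule} is given by a
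continuous function $\psi:(0,1]\to(0,\infty)$ through
\[
 \alpha_k=\frac{\|s\|}{\|w\|}\;\psi\Big(\frac{s^Tw}{\|s\|\|w\|}\Big).
\]
The choices $\psi(t)=1/t$, $\psi(t)=t$ and $\psi(t)=1$ give BB1, BB2 and their
geometric mean.

\begin{corollary}\label{twopoint}
For a two-point rule to converge on all UPD systems, from all starting data, it is
sufficient that $\psi(t)\le t/2000$ for all $t$, and it is necessary that
$\psi(t)<2t$ for all $t$. In particular, no positive constant multiple of BB1 or of
the geometric mean has this property.
\end{corollary}

\begin{proof}
For a fixed UPD matrix, the argument of $\psi$ stays in $[\mu/\|A\|,1]$. So the
steps are bounded away from zero, and sufficiency follows from Theorem~\ref{main}.
For necessity we follow Burdakov's example in \cite{HDOS}. If $A$ is the plane
rotation through the angle $\arccos t$, then
$\|r_{k+1}\|^2=(1-2t\psi(t)+\psi(t)^2)\|r_k\|^2$ for $k\ge1$.
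\end{proof}

The second corollary covers damped Aitken relaxation of any $C^1$ fixed-point map
$\Phi$ with $\|\Phi'(z_*)\|<1$, by taking $f(z)=z-\Phi(z)$. Its proof is the usual
finite-horizon comparison with the linearized iteration \cite{DHSZ,YY1}.

\begin{corollary}\label{aitken}
Let $f$ be $C^1$ near $z_*$, with $f(z_*)=0$ and $A=f'(z_*)$ UPD. Let
$0<\tau\le1/2000$ and $0<\alpha_0\le\|A^{-1}\|$. Consider
$z_{k+1}=z_k-\alpha_kf(z_k)$ with $\alpha_k=\tau s^Tw/w^Tw$ for $k\ge1$, where
$s=z_k-z_{k-1}$ and $w=f(z_k)-f(z_{k-1})$. If $z_0$ is close enough to $z_*$, then
$z_k\to z_*$ R-linearly.
\end{corollary}

\begin{proof}
Let $\mathcal I=[\min\{\alpha_0,\tau\nu/2\},\|A^{-1}\|]$. Near $z_*$ we have
$w=(A+E)s$ with $\|E\|$ small. So all steps lie in $\mathcal I$, and each step
multiplies the error norm by a bounded factor. By \eqref{rate}, there is $\bar k$
such that $\bar k$ steps of the linear method \eqref{dbb}, with any first step in
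$\mathcal I$, divide the error norm by at least $4$.

We claim that, close to $z_*$, $\bar k$ nonlinear steps with any first step in
$\mathcal I$ divide the error norm by at least $2$. If not, take counterexamples
with $z_0\to z_*$ and divide their errors by $\|z_0-z_*\|$. Along a subsequence,
these finitely many scaled errors and steps converge. The limit obeys \eqref{iter},
with $\alpha_k=\tau\beta(r_{k-1})$ whenever $r_{k-1}\ne0$. This contradicts the
choice of $\bar k$. Repeated use of the claim proves the corollary.
\end{proof}

\subsection{Necessity of damping}
For SPD matrices, undamped steps converge under every bounded delay \cite{FMMR}.
For UPD matrices this is false.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(a)] Let $d\ge1$ and $\tau>2/(d+1)$. There are a UPD matrix of order $d+1$
and a vector $r_0\ne0$ for which the cyclic method
$\alpha_0=\dots=\alpha_d=\tau\beta(r_0)$ gives $r_{d+1}=-r_0$, and so cycles
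forever.
\item[(b)] For some $\tau<1$, a UPD matrix of order $4$ has periodic
$(\tau,1)$-admissible steps with periodic nonzero residuals.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a triangular model with a symmetric part of rank one, in the manner of
Liv\v{s}ic. Given $\alpha_0,\dots,\alpha_{p-1}>0$, consider
$P(\zeta)=\zeta^p+\prod_k(\zeta-\alpha_k)$. Its roots have positive real part,
because $\zeta-\alpha_k$ has larger modulus than $\zeta$ when
$\mathrm{Re}\,\zeta\le0$. Their sum is $\frac12\sum_k\alpha_k$. To a conjugate pair
of roots with sum $t_i$ and modulus $w_i$ we assign
\[
 Z_i=\pmat{t_i&w_i\\-w_i&0},\qquad v_i=\sqrt{2t_i}\,e_1,\qquad e_1=\pmat{1\\0}.
\]
To a real root $t_i$ we assign $Z_i=t_i$ and $v_i=\sqrt{2t_i}$. Let $Z$ be block
upper triangular, with diagonal blocks $Z_i$ and blocks $v_iv_l^T$ for $i<l$. Let
$v$ be the concatenation of the $v_i$, and put $A_0=Z^{-1}$. Then $Z+Z^T=vv^T$, and
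$P(Z)=0$ by the Cayley--Hamilton theorem. Hence, with $\beta$ computed for $A_0$,
\begin{equation}\label{model}
 \prod_k(I-\alpha_kA_0)=-I,\qquad
 \beta(r)=\frac{(v^Ty)^2}{2\|y\|^2}\quad\text{for }y=A_0r .
\end{equation}
The matrix $A_0$ is only semidefinite, but it is a limit of UPD matrices similar to
it. Indeed, let $X$ be the SPD solution of $A_0^TX+XA_0=I$, and let
$T=(I+\gamma X)^{1/2}$ with $\gamma>0$. Then $A=TA_0T^{-1}$ is UPD, satisfies the
first identity in \eqref{model}, and tends to $A_0$ as $\gamma\to0$.

(a) Take $p=d+1$ and all $\alpha_k=1$. By \eqref{model}, the range of $\beta$ is
$[0,\operatorname{tr}Z]=[0,p/2]$, which contains $1/\tau$ in its interior. For
small $\gamma$, the function $\beta$ of $A$ also takes the value $1/\tau$ at some
$r_0$.

(b) Take the steps $(1,1,\epsilon,\epsilon)$ with $\epsilon\to0^+$. The roots of
$P$ solve $(\zeta-1)(\zeta-\epsilon)=\pm\mathrm i\zeta^2$. They form two conjugate
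pairs. The first tends to $(1\pm\mathrm i)/2$, and the second equals
$\epsilon+O(\epsilon^2)$. Thus
\[
 t_2=2\epsilon+O(\epsilon^2),\qquad w_2=\epsilon+O(\epsilon^2),\qquad
 t_1=1+\epsilon-t_2 .
\]
Let $u$ be the orthogonal projection of $v_2$ onto the line spanned by
$Z_2^2e_1=\epsilon^2(3,-2)^T+O(\epsilon^3)$. Put $y_0=(v_1,u)$ and $r_0=Zy_0$. Then
$v^Ty_0=\|y_0\|^2$, so
\[
 \beta(r_0)=\tfrac12\|y_0\|^2=t_1+\tfrac9{13}t_2+O(\epsilon^2)
 =1+\tfrac5{13}\epsilon+O(\epsilon^2).
\]
Write $A_0r_2=(I-A_0)^2y_0=(g_1,g_2)$. The lower block
$g_2=(I-Z_2)^2Z_2^{-2}u$ has norm of exact order $\epsilon^{-3/2}$ and direction
$\pm e_1+O(\epsilon)$. So $v_2^Tg_2$ has exact order $1/\epsilon$.

The upper block of $r_2=Zy_0-2y_0+A_0y_0$ is $O(1)$, because
$v_2^TZ_2^{-1}u=O(1)$. This block equals $Z_1g_1+v_1v_2^Tg_2$. Hence
$g_1=-(v_2^Tg_2)Z_1^{-1}v_1+O(1)$. It follows that $\|g_1\|=o(\|g_2\|)$. Since
$v_1^TZ_1^{-1}v_1=0$, we also have $v_1^Tg_1=O(1)$. Now \eqref{model} gives
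$\beta(r_2)=t_2(1+o(1))=2\epsilon(1+o(1))$.

For small $\epsilon$ we therefore have $\alpha_0=\alpha_1<\beta(r_0)$,
$\alpha_2=\alpha_3<\beta(r_2)$ and $r_4=-r_0$. These relations persist for $A$ when
$\gamma$ is small. Repeating the four steps proves (b).
\end{proof}

\section{Damped augmented Lagrangian BB algorithm}\label{sec:al}

We return to \eqref{saddle} and assume that it is consistent, that $G$ is UPD, and
that $Q$ maps $\Range(B^T)$ onto itself. The last condition holds if $B$ has full
column rank or if $Q=I$. The rank of $B$ is otherwise arbitrary.
Algorithm~\ref{alg} is the inexact augmented Lagrangian algorithm of \cite{HDOS}
with inner steps \eqref{dbb}.

\begin{algorithm}[ht]
\caption{Damped SPALBB}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $z$, $\omega>0$, $0<\delta<1$, $0<\tau\le1/2000$ and SPD $Q$. Define
$M$ by \eqref{M}.
\WHILE{$r=\cA z-\ell$ is not small enough}
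\STATE Apply \eqref{dbb} to $M\Delta=r$, starting from $\Delta=0$ with first step
$\tau\beta(r)$, until $\|r-M\Delta\|\le\delta\|r\|$.
\STATE Replace $z$ by $z-\Delta$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The subspace $\cS=\R^n\times\Range(B^T)$ contains $\Range(\cA)$ and is invariant
under $\cA$, $M$ and $N$. So it contains all outer and inner residuals. Moreover,
$\cA$ is nonsingular on $\cS$: if $\cA(x,y)=0$, then $x^TGx=0$, so $x=0$ and
$By=0$. From now on all matrices are restricted to $\cS$.

\begin{theorem}\label{alconv}
For all $\omega$ and $\delta$, the number of steps in each inner loop of
Algorithm~\ref{alg} is bounded independently of $r$. The outer iterates converge
R-linearly to a solution of \eqref{saddle} for every $\omega>0$ if $\delta$ is
small enough, and for every $\delta\in(0,1)$ if $\omega$ is small enough.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{main} for the UPD matrix $M$. For the outer loop we
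use the recursion of \cite{HDOS}. With $T=NM^{-1}$, the next outer residual is
\begin{equation}\label{outer}
 r^+=Tr+(I-T)(r-M\Delta).
\end{equation}
Suppose $Nw=\lambda Mw$ with complex $w\ne0$ and $\lambda\ne0$. Then $Nw\ne0$, so
$w^*Nw>0$. Also $(1/\lambda-1)Nw=\cA w\ne0$. Since $\mathrm{Re}\,w^*\cA w\ge0$, the
number $1/\lambda-1$ is nonzero and has nonnegative real part. Thus $T$ has spectral
radius below $1$ and is a contraction in some norm. For small $\delta$,
\eqref{outer} contracts in that norm.

As $\omega\to0$ we have $\|T\|=O(\omega)$, so
$\|r^+\|\le(\delta+O(\omega))\|r\|$. In both cases the residuals decay
geometrically. So do the corrections, since $\|\Delta\|\le2\|M^{-1}\|\|r\|$.
\end{proof}

\begin{remark}
Suppose $G$ is positive definite only on $\Null(B^T)$. Adding $-\gamma^{-1}BQ^{-1}$
times the second block row of \eqref{saddle} to the first gives an equivalent
system with leading block $G+\gamma^{-1}BQ^{-1}B^T$. This block is UPD for all
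small $\gamma>0$ \cite[Lemma~2.1]{HDOS}, so Theorem~\ref{alconv} applies to the new
system.
\end{remark}

A small $\omega$ helps the outer loop, but it brings the field of values of $M$
close to the origin. Both $\mu$ and $\nu$ then have order $\omega$, so \eqref{rate}
gives only $O(\omega^{-2})$ inner steps. The estimate \eqref{squares} leads to the
true order.

\begin{theorem}\label{cost}
Fix $G$, $B\ne0$, $Q$, $\tau$ and $\delta$. There are $c,C>0$ such that, for all
small $\omega$, the maximum over $r\in\cS$ of the number of inner steps lies
between $c\,\omega^{-1/2}$ and $C\omega^{-1/2}$. Consequently,
Algorithm~\ref{alg} reduces the residual by a factor $\varepsilon\le1/2$ in
$O(\omega^{-1/2}\log(1/\varepsilon))$ matrix--vector products.
\end{theorem}

\begin{proof}
All constants below are independent of $\omega\in(0,1]$. By compactness, $\|M\|$
and $\|M^{-1}\|$ are bounded for $\omega\in[0,1]$. For $r=(u,v)\in\cS$ we have
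$r^TMr=u^TGu+\omega v^TQv$. Hence
\begin{equation}\label{betaM}
 c\,\Big(\omega+\frac{\|u\|^2}{\|r\|^2}\Big)\le\beta(r)\le
 C\Big(\omega+\frac{\|u\|^2}{\|r\|^2}\Big).
\end{equation}
Let $r_0,r_1,\dots$ be the residuals of one inner loop, scaled so that $\|r_0\|=1$.

For the lower bound, take $r_0=(0,v)$. While the residuals remain within distance
$\sqrt\omega$ of $r_0$, \eqref{betaM} shows that each step moves them by
$O(\omega)$. Leaving this ball takes at least $c\,\omega^{-1/2}$ steps. The
stopping test fails in the ball if $\sqrt\omega<1-\delta$.

For the upper bound, we use a cross term of the kind familiar from hypocoercivity
\cite{Vil},
\[
 \varphi(r)=-u^TBv/\|r\|^2,\qquad \varphi_k=\varphi(r_k).
\]
It is bounded, and $\beta(r)\ge c(\omega+\varphi(r)^2)$ by \eqref{betaM}. At $u=0$
and $\alpha=0$, the derivative of $\varphi(r-\alpha Mr)$ with respect to $\alpha$
is $\|Bv\|^2/\|v\|^2$. This is bounded away from zero for $v\in\Range(B^T)$. By
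compactness and \eqref{betaM}, there are $\alpha_*,c_1>0$ such that
\begin{equation}\label{drift}
 \varphi(r-\alpha Mr)\ge\varphi(r)+c_1\alpha\qquad
 \text{whenever }0\le\alpha\le\alpha_*\text{ and }\tau\beta(r)\le\alpha_* .
\end{equation}

Before the loop stops we have $\|r_k\|>\delta$. By \eqref{squares}, only $O(1)$ of
its steps exceed $\alpha_*$. It therefore suffices to bound the length of a run of
consecutive steps that are at most $\alpha_*$. Suppose $k$, $k+1$ and $k+2$ belong
to such a run. Since $\alpha_{i+1}=\tau\beta(r_i)$, inequality \eqref{drift}
applies at steps $k$ and $k+1$, and gives
\[
 \varphi_{k+2}\ge\varphi_k+c_1\tau\beta(r_k)\ge\varphi_k+c_2(\omega+\varphi_k^2).
\]
We may decrease $c_2$ so that $c_2(\omega+\varphi^2)^{1/2}\le1$ for all values of
$\varphi$. Then $\omega+t^2\le4(\omega+\varphi_k^2)$ for $t$ between $\varphi_k$
and $\varphi_k+c_2(\omega+\varphi_k^2)$. Hence
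\[
 \arctan\frac{\varphi_{k+2}}{\sqrt\omega}-\arctan\frac{\varphi_k}{\sqrt\omega}
 =\int_{\varphi_k}^{\varphi_{k+2}}\frac{\sqrt\omega\,dt}{\omega+t^2}
 \ge\frac{c_2\sqrt\omega}4 .
\]
The arctangent is bounded, so the run has length $O(\omega^{-1/2})$.

Finally, for small $\omega$, the proof of Theorem~\ref{alconv} shows that each
outer step multiplies the residual norm by at most $(1+\delta)/2$.
\end{proof}

\section{Conclusions}\label{sec:con}
A single damping factor makes the short Barzilai--Borwein step convergent on all
unsymmetric positive definite systems, and a factor depending only on the delay
does the same for gradient methods with retards. With this change, the augmented
Lagrangian BB algorithm needs no eigenvalue condition, and the worst-case cost of
its inner loop grows exactly like $\omega^{-1/2}$.

The results are theoretical, and we report no experiments. The factor $1/2000$
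comes from simple estimates and is not a recommendation for computation. We have
not determined the best factor. For delay one it lies in $[1/2000,1)$, and for
delay $d$ it lies between $cd^{-6}$ and $2/(d+1)$. The example in
Theorem~\ref{lower}(b) concerns the class of methods with delay one; we make no
claim here about the undamped BB2 rule itself.

\end{document}
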